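# Learning from Background Information: A Proof Without Shattering

Claude

*Autonomous unpublished manuscript*

## Table of Contents

1. Introduction
2. Preliminaries
3. Learning from Examples and Background Information
4. Conclusion
5. References

## Abstract

This paper gives a short proof of Natarajan's theorem that a family of functions is learnable from polynomially many examples and a polynomially long "theory" exactly when it has polynomial dimension, and hence exactly when it is learnable from examples alone. The learner is run once, on random input, and its output is used to name each function in the family by a small set of its own examples. The proof is self-contained. It uses no shattering, induction, boosting or tail bound.

## 1. Introduction

This paper is about what a learner can gain from background information. In the framework of [Valiant 1984], a learner sees only random examples of an unknown function. In a second framework, proposed in [Natarajan 1987], a teacher also supplies a short string about the function. The main result of that paper, its Theorem 5, says that the two frameworks have the same learnable families, namely those of polynomial dimension. We prove this theorem in full. The separate result of that paper on acquiring heuristics is not treated here.

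The difficulty is to show that a learnable family is small. The original proof divides the family according to the teacher's string and applies an earlier theorem to each part. That theorem, for which see also [Natarajan 1989], has two ingredients. One is a lemma in the style of [Sauer 1972], saying that a large family shatters a large set; [Hanneke et al. 2026] gives an optimal many-valued form. The other is a lower bound for learning on a shattered set, as in [Ehrenfeucht et al. 1989].

We use neither ingredient. We feed the learner a random theory and random examples, and call a set of examples *hard* if the resulting hypothesis has a low expected score on it. Each function is then named by a maximal hard set of its examples. The names are short because the learner succeeds. They are distinct because no hypothesis takes two values at one point.

The devices involved have earlier sources. The closest argument we know is [Aaronson 2005, Theorem 3.4], on one-way communication, which replaces a message by a random guess and describes a function by a list of prediction mistakes. Descriptions by mistakes also appear in [Floyd and Warmuth 1995]. A private learner is run on dummy input in [Beimel et al. 2013], and [Gonen et al. 2019] applies multiplicative weights to the hypotheses so obtained. Applying a learner to the uniform distribution on a sample goes back at least to [Pitt and Valiant 1988], and the resulting probability estimate in our Claim 1 has a counterpart in [Alon et al. 2023]. Our score is the weighted majority potential of [Littlestone and Warmuth 1994], rescaled. What we add is the use of a maximal set, which joins these devices into a direct proof with no prediction algorithm to construct or analyze.

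## 2. Preliminaries

The definitions are those of [Natarajan 1987]. Let $\Sigma=\{0,1\}$. A *family* $F=\{f_1,f_2,\dots\}$ is a set of length preserving functions on $\Sigma^*$. For $n\ge1$, let $F_n$ be the set of their restrictions to $\Sigma^n$, and put

$$\dim(F_n)=\frac{\log_2|F_n|}{2n}.$$

The family has *polynomial dimension* if $\dim(F_n)$ is bounded by a polynomial in $n$.

An *example* is one of the $4^n$ pairs in $\Sigma^n\times\Sigma^n$. We identify a function $f$ on $\Sigma^n$ with its set of examples $\{(x,f(x)) : x\in\Sigma^n\}$. Thus $|S\cap f|$ counts the examples in $S$ that $f$ fits.

In *Framework 1*, a possibly randomized learner is given positive integers $n$ and $h$. It may request independent examples $(x,f(x))$, where the target $f\in F_n$ and the distribution $P$ of $x$ on $\Sigma^n$ are unknown. The *error* of a function $g$ is $P\{x: g(x)\ne f(x)\}$. The family is *learnable* if some learner, for every $f$ and $P$,

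(a) requests a number of examples bounded by a polynomial in $n$ and $h$, and

(b) with probability at least $1-1/h$, outputs the index of a member of $F$ whose error is at most $1/h$.

Running time is unrestricted, and the indexing is understood to let the learner evaluate $f_i(x)$ from $i$ and $x$. This convention is needed only in the following standard lemma [Blumer et al. 1987].

**Lemma 1:** Every family of polynomial dimension is learnable in Framework 1.

**Proof:** Let $D$ be a polynomial with integer coefficients such that $\dim(F_n)\le D(n)$. Request $m=h(2nD(n)+h)$ examples and output the least $i$ such that $f_i$ fits them all. A fixed member of $F_n$ with error above $1/h$ fits them with probability at most $(1-1/h)^m\le2^{-m/h}$. So the learner fails with probability at most $2^{2nD(n)}2^{-m/h}=2^{-h}\le1/h$. •

## 3. Learning from Examples and Background Information

### 3.1 The Theorem

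In *Framework 2*, the teacher has a map $T:F\to\Sigma^*$. Before seeing any examples, the learner receives a *theory* $T(f^*)$, where $f^*\in F$ agrees with the target on $\Sigma^n$. The family is *learnable* in this framework if, for some $T$ and some learner, conditions (a) and (b) hold and the theories received have length bounded by a polynomial in $n$.

**Theorem 1** [Natarajan 1987, Theorem 5]**:** For any family $F$, learnability in Framework 2 is equivalent to each of the following:

(a) $F$ has polynomial dimension;

(b) $F$ can be learned in Framework 1.

**Proof:** Lemma 1 shows that (a) implies (b), and (b) implies learnability in Framework 2 by taking every theory to be empty. It remains to deduce (a) from the existence of a Framework 2 learner $A$.

Fix $n$ and take $h=4$. Then $A$ receives a theory of length at most $\ell$ and at most $m$ examples, where the integers $\ell$ and $m$ are polynomially bounded in $n$. A *transcript* is any string of length at most $\ell$ together with any list of $m$ examples. Put $b=\ell+2nm+2$, so that there are fewer than $2^{b-1}$ transcripts.

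Run $A$ on a uniformly random transcript, and let $g$ be the function it outputs, restricted to $\Sigma^n$. If the run asks for too many examples or never outputs a function, put $g=\emptyset$. No target is involved in this experiment. Call a set $S$ of examples *hard* if

$$\mathbb E\,3^{|S\cap g|}\le 2^{|S|}.$$

The empty set is hard. So for each $f\in F_n$ we may choose a set $S_f$ that is maximal, under inclusion, among the hard subsets of $f$.

**Claim 1:** $|S_f|<8b$.

**Proof:** Let $s=|S_f|$, which we may assume is positive. Let $P$ be uniform on the $s$ inputs occurring in $S_f$. When taught $f$ under $P$, the learner fits at least $3s/4$ examples of $S_f$ with probability at least $3/4$. By averaging, some fixed transcript makes it do so with probability at least $3/4$. The random transcript equals this one with probability at least $2^{1-b}$. Hence

$$2^s\ \ge\ \mathbb E\,3^{|S_f\cap g|}\ \ge\ 2^{-b}\,3^{3s/4}.$$

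Since $27/16>\sqrt2$, this gives $2^b\ge(27/16)^{s/4}>2^{s/8}$. •

**Claim 2:** If $f\ne f'$, then $S_f\ne S_{f'}$.

**Proof:** Suppose both sets equal $S$. Choose $x$ with $f(x)\ne f'(x)$, and put $e=(x,f(x))$ and $e'=(x,f'(x))$. Neither example lies in $S$, because $S\subseteq f\cap f'$. Since $g$ contains at most one of them,

$$\mathbb E\,3^{|(S\cup\{e\})\cap g|}+\mathbb E\,3^{|(S\cup\{e'\})\cap g|}\ \le\ (3+1)\,\mathbb E\,3^{|S\cap g|}\ \le\ 2\cdot2^{|S|+1}.$$

So one of $S\cup\{e\}\subseteq f$ and $S\cup\{e'\}\subseteq f'$ is hard, contrary to maximality. •

By the two claims, $|F_n|$ is at most the number of sets of fewer than $8b$ examples. Therefore $|F_n|\le\sum_{j<8b}4^{nj}<4^{8bn}$, and

$$\dim(F_n)<8(\ell+2nm+2),$$

which is polynomially bounded in $n$. •

The teacher entered the argument only through the existence of one good transcript. The bound therefore holds even if the teacher knows $P$ and selects both the theory and the examples, and even if the learner may output functions outside $F$.

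### 3.2 Comparison with Other Proofs

We know of three other routes to the bound on $|F_n|$. The last two were developed for other purposes and have to be adapted to Framework 2. All three need Lemma 1 for the converse, as we do.

The first is the shattering route. It must prove a Sauer-type lemma, by induction, shifting or linear algebra. It must then choose a random target on the shattered set, analyze the learner's error there, and account for what the theory reveals. Here the single inequality of Claim 2 replaces the lemma. The remaining steps are replaced by Claim 1, which bounds an expectation from below by the contribution of one transcript.

The second is boosting [Schapire 1990, Freund 1995], in the form that turns learners into compression schemes [David et al. 2016]. It writes each target as a majority vote of order $n$ hypotheses and counts their transcripts. This needs an adaptive sequence of distributions, an analysis of the vote, and control of the learner's coins and failures over all the rounds. Our proof uses one distribution for each target, and the coins are absorbed into the expectation.

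The third passes through mistake bounds. The reduction in [Feldman and Xiao 2015] uses the minimax theorem and a communication lower bound. That in [Gonen et al. 2019] uses a regret bound and online boosting. The argument of [Aaronson 2005] first amplifies the protocol so that it answers a whole list of queries correctly. We cannot imitate this by taking $h>|S|$, since transcripts grow with $h$. The score $3^{|S\cap g|}$ gives credit for a partial fit, so $h=4$ suffices and no amplification is needed.

The simplification has a quantitative cost. Shattering gives $\dim(F_n)=O(1+m+\ell/n)$, and our bound is larger by a factor of order $n$. The theorem asserts only polynomial growth, so its statement is unaffected.

## 4. Conclusion

We have proved from the definitions that short theories do not enlarge the class of learnable families. A learner with fewer than $2^{b-1}$ possible transcripts yields a distinct name, consisting of fewer than $8b$ examples, for every function it can learn. The characterization of Framework 1 by dimension, which the original proof took as its starting point, is obtained by the same argument.

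## 5. References

Aaronson, S., (2005), "Limitations of Quantum Advice and One-Way Communication", *Theory of Computing* 1, pp. 1–28.

Alon, N., Moran, S., Schefler, H., and Yehudayoff, A., (2023), "A Unified Characterization of Private Learnability via Graph Theory", arXiv:2304.03996.

Beimel, A., Nissim, K., and Stemmer, U., (2013), "Characterizing the Sample Complexity of Private Learners", Innovations in Theoretical Computer Science; arXiv:1402.2224.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M.K., (1987), "Occam's Razor", *Information Processing Letters* 24, pp. 377–380.

David, O., Moran, S., and Yehudayoff, A., (2016), "On Statistical Learning via the Lens of Compression", arXiv:1610.03592.

Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L.G., (1989), "A General Lower Bound on the Number of Examples Needed for Learning", *Information and Computation* 82, pp. 247–261.

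Feldman, V., and Xiao, D., (2015), "Sample Complexity Bounds on Differentially Private Learning via Communication Complexity", *SIAM Journal on Computing* 44; arXiv:1402.6278.

Floyd, S., and Warmuth, M.K., (1995), "Sample Compression, Learnability, and the Vapnik-Chervonenkis Dimension", *Machine Learning* 21, pp. 269–304.

Freund, Y., (1995), "Boosting a Weak Learning Algorithm by Majority", *Information and Computation* 121, pp. 256–285.

Gonen, A., Hazan, E., and Moran, S., (2019), "Private Learning Implies Online Learning: An Efficient Reduction", arXiv:1905.11311.

Hanneke, S., Meng, Q., Moran, S., and Shaeiri, A., (2026), "An Optimal Sauer Lemma Over $k$-ary Alphabets", arXiv:2604.12952.

Littlestone, N., and Warmuth, M.K., (1994), "The Weighted Majority Algorithm", *Information and Computation* 108, pp. 212–261.

Natarajan, B.K., (1987), "Two New Frameworks for Learning", Tech. Report CMU-RI-TR-87-25, Robotics Institute, Carnegie Mellon University.

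Natarajan, B.K., (1989), "On Learning Sets and Functions", *Machine Learning* 4, pp. 67–97.

Pitt, L., and Valiant, L.G., (1988), "Computational Limitations on Learning from Examples", *Journal of the ACM* 35, pp. 965–984.

Sauer, N., (1972), "On the Density of Families of Sets", *Journal of Combinatorial Theory, Series A* 13, pp. 145–147.

Schapire, R.E., (1990), "The Strength of Weak Learnability", *Machine Learning* 5, pp. 197–227.

Valiant, L.G., (1984), "A Theory of the Learnable", *Communications of the ACM* 27, pp. 1134–1142.
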